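\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\E}{\mathcal E}
\newcommand{\G}{\mathcal G}
\newcommand{\M}{\mathcal M}
\newcommand{\lang}{\mathcal L}
\newcommand{\Lf}{\lang_n^{\mathrm{flag}}}
\newcommand{\Lh}{\lang_n^{\mathrm{hit}}}
\newcommand{\sw}{\bowtie}
\newcommand{\PSem}{\mathrm{PSem}}
\newcommand{\PSyn}{\mathrm{PSyn}}

\title{On the Succinctness of Good-for-MDPs Automata\\ for Deterministic B\"uchi Tail Languages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Schewe and Tang separated nondeterministic from good-for-MDPs (GfM) B\"uchi automata using languages with exponentially many residuals.
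We consider the tail languages recognised by deterministic B\"uchi automata, that is, the languages that ask for infinitely many factors from a regular set.
They have a single residual, and restarting any finite automaton for the factors yields a GfM automaton.
We show that the gap is nevertheless exponential: over five letters, there are such languages with nondeterministic B\"uchi automata of size $O(n)$ whose GfM B\"uchi automata need $2^{\Omega(n)}$ states.
Within the same class, GfM automata are in turn exponentially more succinct than semantically deterministic B\"uchi automata.
Unlike the gap of Schewe and Tang, our first gap cannot be extended to unambiguous automata.
If a language with $r$ nonempty residuals is recognised by some deterministic B\"uchi automaton and by an unambiguous one with $n$ states, then its smallest GfM automaton has between $r$ and $r^2n^{O(\log n)}$ states.
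For separating automata the upper bound is $O(r^2n^4)$.
\end{abstract}

\section{Introduction}

Good-for-MDPs (GfM) automata are nondeterministic B\"uchi automata (NBAs) whose choices can be left to the controller of a finite Markov decision process without any loss in probability.
An NBA with $n$ states has an equivalent GfM automaton with $O(3^n)$ states~\cite{HPSSTW}.
Schewe and Tang~\cite{ST} (see also~\cite{STZ}) proved that GfM automata are exponentially more succinct than good-for-games (GfG) automata.
They also proved that NBAs, even unambiguous or separating ones, are exponentially more succinct than GfM automata.

These two gaps come from very different languages.
The second uses languages with at least $2^n$ residuals, and a GfM automaton needs a state for each of them.
The first uses \emph{DBA tail languages}: languages that are insensitive to finite prefixes and are recognised by a deterministic B\"uchi automaton (DBA).
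These are the languages $\infty R$ of words with infinitely many factors from a regular set $R$.
They are a natural source of small GfM automata, because every nondeterministic finite automaton (NFA) for $R$ becomes a GfM automaton for $\infty R$ when it is allowed to restart.
Does being GfM cost anything for these languages?

We show that the cost is still exponential.
We construct DBA tail languages $\Lf$ over five letters that have NBAs with $O(n)$ states and transitions, while their GfM automata need more than $2^{n/5-1}$ states.
The bound holds even for automata that accept only part of the language, as long as they achieve \emph{some} positive probability on every Markov chain all of whose words are in $\Lf$.

Restart automata are semantically deterministic (SD),\footnote{An automaton is \emph{semantically deterministic} if all successors of a state on a given letter have the same language.} and SD B\"uchi automata are GfM~\cite{AKL}.
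Our method also shows that GfM automata can be much smaller than SD automata.
A second family $\Lh$ of DBA tail languages, over six letters, has GfM automata with $O(n)$ states and transitions, while its SD automata need more than $2^{n/5-1}$ states.
The automata that separate GfM from GfG in~\cite{ST} are SD.
Hence each step in the chain of B\"uchi automata
\[
\text{nondeterministic}\ \longrightarrow\ \text{GfM}\ \longrightarrow\ \text{SD}\ \longrightarrow\ \text{GfG}
\]
can cause an exponential blow-up within the class of DBA tail languages.

Finally, we ask whether the first of these gaps can be sharpened to unambiguous or separating automata, as in~\cite{ST}.
It cannot.
Suppose that a DBA-recognisable language with $r$ nonempty residuals has an unambiguous NBA with $n$ states.
We show that it has a GfM automaton with $r^2n^{O(\log n)}$ states, and one with $O(r^2n^4)$ states if the NBA is separating.
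Thus, among DBA-recognisable languages, every exponential gap between unambiguous and GfM automata needs exponentially many residuals, like the examples in~\cite{ST}.

The closest earlier work on DBA tail languages is by Abu Radi and Kupferman~\cite{AK}.
They give the restart construction, prove a converse that extracts an NFA from an SD automaton when the factors are enclosed in a fresh delimiter, and separate SD from GfG automata.
Henzinger, Prakash and Thejaswini~\cite{HPT} extend the last result to stochastically resolvable automata.
Weinhuber et al.~\cite{WDLST} use restarts to obtain singly exponential GfM automata for LTL formulas $\mathsf{GF}\varphi$ with co-safe $\varphi$.
These constructions start from a small description of the factors.
Our lower bound shows that a small NBA for the same language is not enough.

\section{Preliminaries}

We write $[n]$ for $\{1,\dots,n\}$ and $w[j]$ for the $j$th letter of a word $w$.
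Logarithms are to base $2$.

\subsection{Automata}

An NBA is a tuple $\A=(\Sigma,Q,q_0,\delta,F)$ with $\delta\colon Q\times\Sigma\to 2^Q$ and final states $F\subseteq Q$.
Its language $\lang(\A)$ consists of the infinite words with a run from $q_0$ that visits $F$ infinitely often.
We write $\A_q$ for $\A$ with initial state $q$, and $p\xrightarrow{w}q$ if some path from $p$ to $q$ is labelled $w$.
A finite path is \emph{accepting} if it visits $F$, and a \emph{loop} at $q$ is a path from $q$ to $q$.
All automata on infinite words in this paper are B\"uchi automata.

The \emph{residuals} of $L\subseteq\Sigma^\omega$ are the sets $x^{-1}L=\{\alpha\mid x\alpha\in L\}$ for $x\in\Sigma^*$.
We write $x\sim x'$ if $x^{-1}L=x'^{-1}L$, and call $L$ a \emph{tail language} if all its residuals equal $L$.
An NBA $\A$ is
\begin{itemize}
\item \emph{SD} if $\lang(\A_{q'})=\sigma^{-1}\lang(\A_q)$ whenever $q'\in\delta(q,\sigma)$;
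\item \emph{unambiguous} if no word has two accepting runs;
\item \emph{separating} if the languages $\lang(\A_q)$ are pairwise disjoint.
\end{itemize}
Separating automata are unambiguous.

For $R\subseteq\Sigma^+$, let $\infty R$ be the set of words with infinitely many disjoint factors in $R$.
The DBA tail languages are exactly the languages $\infty R$ with $R$ regular.\footnote{The tail language $\infty R$ is recognised by restarting a deterministic automaton for $\Sigma^*R$ whenever it accepts. Conversely, given a DBA for a tail language, let $R$ consist of the nonempty words that label an accepting path from every reachable state.}
The \emph{restart automaton} of an NFA for $R$ is built as follows.
Add a copy $f$ of the initial state and make it the only final state.
Allow every state to move to the initial state on every letter, and to $f$ whenever the NFA could move to one of its final states.
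All states of the result recognise $\infty R$, so it is SD (cf.~\cite[Theorem~3.1]{AK}).
Over a fixed alphabet, the numbers of states and transitions grow only linearly.

\subsection{The Product of Markov Chains and NBAs}

Our Markov chains are finite, have an initial state, and emit a letter on each transition.
All their transitions have positive probability.
The product of a chain $\M$ and an NBA $\A$ has an edge from $(c,q)$ to $(c',q')$ for every transition $(c,\sigma,c')$ of $\M$ and every $q'\in\delta(q,\sigma)$.
In each step the chain draws its transition, and a strategy that knows the history then chooses $q'$.
The play is lost if there is no such state.

Let $\PSem_\A^\M$ be the probability that $\M$ emits a word in $\lang(\A)$.
Let $\PSyn_\A^\M$ be the maximal probability with which a strategy produces an accepting run.
The automaton $\A$ is \emph{GfM} if $\PSyn_\A^\M=\PSem_\A^\M$ for all $\M$.
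This is equivalent to the usual definition, which ranges over all finite MDPs~\cite[Theorem~3.1]{STZ}.
We use the result of~\cite{AKL} that every SD B\"uchi automaton is GfM, and the following standard property of end-components~\cite{BK}.

\begin{lemma}\label{lem:ec}
If $\PSyn_\A^\M>0$, then the product has a reachable, strongly connected set $C$ of states with the following properties.
Some $(c,q)\in C$ has $q\in F$.
For every $(c,q)\in C$ and every transition $(c,\sigma,c')$ of $\M$, there is a $q'\in\delta(q,\sigma)$ with $(c',q')\in C$.
\end{lemma}

\begin{proof}
Almost surely, if a pair $(c,q)$ is visited infinitely often, then each transition leaving $c$ is drawn at infinitely many of these visits.
Some accepting play therefore has this property.
Let $C$ be the set of pairs that it visits infinitely often.
\end{proof}

\section{Outline}

Our main result is that
\begin{quote}
NBAs are exponentially more succinct than GfM automata, even for DBA tail languages.
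\end{quote}
The input words list $n$-bit numbers and, between them, permute $n$ pebbles.
A pebble on position $j$ claims that the current number exceeds the previous one and first differs from it in bit $j$.
Numbers cannot increase forever, so every pebble errs infinitely often.
An automaton can rely on this without ever seeing an error.

The input may also contain \emph{flags}, each of which excuses one pebble and disqualifies the others.
An NBA either guesses that the flags stop, or looks for the errors of the one pebble that is being excused.
Both are cheap.

The lower bound has two parts.
First, a small automaton cannot confirm that \emph{all} pebbles have erred.
Its paths on a suitable repeated number can be relabelled so that one pebble is always right (Section~\ref{sec:relabel}).
Second, a small automaton that makes its choices online cannot be sure that the flags have stopped, so we can insert a flag that excuses this pebble (Section~\ref{sec:main}).
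Together, the two changes produce an accepting loop on a word that should be rejected.

Section~\ref{sec:sd} reuses the relabelling to separate GfM from SD automata.
Both examples depend on the exponentially long time that may pass before all pebbles have erred.
Section~\ref{sec:uba} shows that unambiguous automata cannot hide such a long delay, which gives the upper bounds.

\section{GfM vs General Nondeterminism}

\subsection{The Language $\Lf$ and the NBA $\A_n$}

Fix $n\ge2$ and let $\Sigma=\{0,1,\$,{\sw},\#\}$.
The letters $0$ and $1$ are \emph{bits}, and a \emph{number} is a word in $\{0,1\}^n$.
For numbers $t,t'$ and $j\in[n]$, we write $t<_jt'$ if $t$ and $t'$ agree on their first $j-1$ bits, $t[j]=0$, and $t'[j]=1$.
For example, $1001<_31010$.

There are $n$ \emph{pebbles}, one on each position in $[n]$.
The letter $\$$ moves the pebble on $j<n$ to $j+1$ and the pebble on $n$ to $1$.
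The letter $\sw$ swaps the pebbles on $1$ and $2$.
No other letter moves a pebble.
For a finite word $w$, let $\pi_w(i)$ be the position to which $w$ takes the pebble on $i$.

A \emph{block} is a possibly empty sequence of bits followed by one letter that is not a bit.
A block $g\#$ with $|g|\ne n$ is \emph{malformed}.
A block in
\[
\{0,1\}^*1\{0,1\}^{n-1}\$,
\]
the language on which the examples of~\cite{ST} are built, is a \emph{flag}.
A flag \emph{selects} the pebble that it moves from $n$ to $1$.

A word with infinitely many $\#$ splits uniquely into blocks.
It is \emph{broken} if infinitely many of them are malformed, and \emph{well-formed} otherwise.
Words with finitely many $\#$ are neither.
After finitely many blocks, a well-formed word continues as
\begin{equation}\label{eq:rounds}
t_0\#u_0\;\,t_1\#u_1\;\,t_2\#u_2\cdots,
\end{equation}
where each $t_i$ is a number and each $u_i$ is a sequence of blocks without $\#$.
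We call $t_i\#u_i$ \emph{round} $i$.
A pebble that starts round $i\ge1$ on position $j$ \emph{errs} in this round unless $t_{i-1}<_jt_i$.
As there are only $2^n$ numbers, every pebble errs at least once in any $2^n$ consecutive rounds after round $0$.

\begin{definition}
A pebble \emph{fails} a round if
\begin{enumerate}
\item[(a)] a flag in this round selects another pebble, or
\item[(b)] it errs in this round and no flag in this round selects it.
\end{enumerate}
The language $\Lf$ consists of the broken words and of the well-formed words in which every pebble fails infinitely many rounds.
\end{definition}

\begin{lemma}\label{lem:tail}
$\Lf$ is a DBA tail language.
\end{lemma}

\begin{proof}
Changing a finite prefix renames the pebbles and otherwise affects only finitely many blocks and rounds, so $\Lf$ is a tail language.
With finite memory, a deterministic automaton can recognise malformed blocks and determine at each $\#$ which pebbles failed the preceding round.
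Let it collect these pebbles in a set.
It visits a final state and empties the set whenever the set is full or a malformed block ends.
This DBA recognises $\Lf$.
\end{proof}

Each automaton that we describe for $\Lf$ and $\Lh$ below stores a bounded number of bits and \emph{one} value from $\{0,\dots,n\}$, and has a bounded number of choices in each step.
It therefore has $O(n)$ states and transitions.
One value suffices to follow a pebble, to verify that a block is malformed, or to verify that it is a flag.
It also suffices to verify that a block is \emph{not} a flag: such a block does not end in $\$$, has fewer than $n$ bits, or lies in $\{0,1\}^*0\{0,1\}^{n-1}\$$.
We now show that one value suffices to detect errors.

\begin{lemma}\label{lem:detector}
There is an NFA $\E$ of this kind, with exit states $1,\dots,n$, that behaves as follows on the factors of a word~\eqref{eq:rounds}.
Every factor that leads to an exit starts within some $t_{i-1}$ and ends with the $\#$ after $t_i$.
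For given $i$ and $j$, one of these factors leads to exit $j$ if, and only if, $t_{i-1}<_jt_i$ is false.
\end{lemma}

\begin{proof}
The relation $t<_jt'$ is false exactly if $(t[j],t'[j])\ne(0,1)$, or $t[l]\ne t'[l]$ for some $l<j$.

For each block, including the one in which it starts, $\E$ guesses whether it ends in $\#$, and checks this at the end of the block.
It thus knows which bits belong to numbers.
Its first letter must be such a bit, say $t_{i-1}[l]$, and $\E$ stores it.
It then counts to the $n$th subsequent bit that belongs to a number, which is $t_i[l]$.

Now $\E$ chooses $j$ without storing it.
If the two bits are not $(0,1)$, it may choose $j=l$.
If they differ, it may read one or more further bits of $t_i$, and $j$ is the index of the last of these.
Finally, it sets its value to $n$ and decreases it for each of the remaining $n-j$ bits.
On reading $\#$ it holds $j$ and exits.
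\end{proof}

\begin{lemma}\label{lem:nba}
$\Lf$ is recognised by an NBA $\A_n$ with $O(n)$ states and transitions.
\end{lemma}

\begin{proof}
A \emph{witness} is one of the following events:
\begin{enumerate}
\item[(W1)] two flags select different pebbles;
\item[(W2)] a pebble fails a round by condition (b), and a flag in a later round selects it.
\end{enumerate}
Consider a well-formed word with infinitely many flags.
We claim that it is in $\Lf$ if, and only if, it has witnesses that start arbitrarily late.
If two different pebbles are each selected infinitely often, both statements hold.
Otherwise, all flags eventually select the same pebble.
The other pebbles then fail infinitely often by (a).
The selected pebble can fail late rounds only by (b), and the late witnesses arise exactly from these failures.
This proves the claim.

An NFA with one stored value can verify a witness.
For (W1), it reads a factor in $1\{0,1\}^{n-1}\$$ and follows the pebble that is then on $1$.
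At the start of some block at which this pebble is not on $n$, it forgets the pebble and verifies that the block is a flag.

For (W2), it runs $\E$ and follows the pebble on the exit position.
Up to the next $\#$, it verifies that no block that starts with this pebble on $n$ is a flag.
It need not store the position during such a check, because the last letter of the block determines the new position.
After this $\#$, it follows the pebble to the start of some block at which the pebble is on $n$, and verifies that this block is a flag.
In both cases the NFA then reads up to the next $\#$ and accepts.
Let $R$ be its language.

Let $\A_n$ be the union of three automata, each of size $O(n)$, for
\begin{enumerate}
\item the broken words;
\item the words with infinitely many $\#$ and finitely many flags;
\item $\infty R$.
\end{enumerate}
The first and third are restart automata.
The second guesses a block boundary, verifies that no later block is a flag, and visits a final state at each later $\#$.

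All three accept only words with infinitely many $\#$, and all broken words are accepted.
A well-formed word with finitely many flags is accepted by the second automaton, and it is in $\Lf$ because every pebble errs infinitely often.
A well-formed word with infinitely many flags can only be accepted by the third, and the claim applies.
\end{proof}

\subsection{The Relabelling Lemma}\label{sec:relabel}

Throughout this subsection, $\G$ is an arbitrary NBA with $m$ states whose alphabet contains $\Sigma$, and
\begin{equation}\label{eq:small}
7m^5<2^n .
\end{equation}
Let $d$ be the largest integer with $0\le d<n/4$ and $\binom nd\le m$.

The permutations $\pi_\$$ and $\pi_{\sw}$ generate the symmetric group.
We can therefore fix a word $s\in\{\$,{\sw}\}^*$, depending only on $n$, whose prefixes induce all permutations of $[n]$.
For a state $q$, let
\[
H_q=\{\pi_v\mid v\in\{\$,{\sw}\}^*,\ q\xrightarrow{v}q\}.
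\]
This is a submonoid of a finite group, and hence a group.
We call $q$ a \emph{hub} if $H_q$ has an orbit with at least $n-d$ positions, and denote this orbit by $O_q$.
By inserting a loop at a hub $q$, we can move a pebble from any position in $O_q$ to any other.

\begin{lemma}\label{lem:hub}
Every path of $\G$ labelled $s$ visits a hub.
\end{lemma}

\begin{proof}
Choose $n!$ prefixes of $s$ that induce different permutations.
At least $n!/m$ of them end in the same state $q$ of the path.
Removing the shortest of these from the front of each of them leaves loops at $q$ that induce different permutations.
Hence $|H_q|\ge n!/m$.

If a union of orbits of $H_q$ has size $k$, then $|H_q|\le k!\,(n-k)!$, and so $\binom nk\le m<2^{n/2}$.
For $n/4\le k\le n/2$, however, we have $\binom nk\ge(n/k)^k\ge2^{n/2}$, because $k\log(n/k)$ is concave and equals $n/2$ at both ends of this interval.
By symmetry, no union of orbits has its size in $[n/4,3n/4]$.

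If all orbits were smaller than $n/4$, adding them one at a time would produce such a union.
So some orbit is larger than $3n/4$.
Its complement has a size $k<n/4$ with $\binom nk\le m$, which gives $k\le d$.
\end{proof}

A word is \emph{quiet} if it is a sequence of blocks that end in $\$$ or $\sw$ and are not flags.
In particular, all words in $\{\$,{\sw}\}^*$ are quiet.
For a number $t_0$ and positions $i,i'$, a \emph{climb from $(t_0,i)$ to $i'$} is a word
\[
u_0\;t_1\#u_1\cdots t_k\#u_k\qquad(k\ge0)
\]
with numbers $t_h$ and quiet words $u_h$ that satisfies two conditions.
First, the pebble that starts on $i$ ends on $i'$.
Second, for $1\le h\le k$, if this pebble is on $j$ while $t_h$ is read, then $t_{h-1}<_jt_h$.
Thus the pebble does not err during the climb, provided that the number before the climb is $t_0$.

For a number $t$, a \emph{$t$-step} is a path from a hub to a hub whose label has the form $u\,t\#\,u'$ with $u$ and $u'$ quiet.
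When $t$ is repeated, all pebbles err.
The next lemma says that, for some $t$, the automaton cannot certify this.

\begin{lemma}[Relabelling]\label{lem:relabel}
There is a number $t$ with the following property.
Suppose that a nonempty sequence of $t$-steps forms an accepting path from $p$ to $q$.
Then, for all $i\in O_p$ and $i'\in O_q$, some climb from $(t,i)$ to $i'$ labels an accepting path from $p$ to $q$.
\end{lemma}

\begin{proof}
For hubs $p$ and $q$, let $T_0(p,q)$ be the set of numbers $t$ such that, for some $i\in O_p$ and $i'\in O_q$, a climb from $(t,i)$ to $i'$ labels a path from $p$ to $q$.
Define $T_1(p,q)$ in the same way, but with an accepting path.
By adding loops at $p$ and $q$, we may replace `for some' by `for all' in both definitions.
The empty climb shows that $T_0(q,q)$ contains every number.

Fix hubs $p,p',q$ and bits $b\ge b'$.
Call $t$ \emph{exceptional} for this tuple if
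\begin{itemize}
\item $t\in T_{b'}(p',q)\setminus T_b(p,q)$, and
\item there is a $t$-step from $p$ to $p'$, which is accepting in case $b>b'$.
\end{itemize}
Let $E$ be the set of these numbers.
We bound its size.

Take $t\in E$, and let $u\,t\#\,u'$ be the label of such a step.
The set
\[
J_t=\pi_u(O_p)\cap\pi_{u'}^{-1}(O_{p'})
\]
misses at most $2d$ positions.
Suppose that $t^-<_jt$ for some $j\in J_t$.
Since $\pi_{u'}(j)\in O_{p'}$, there is a climb $w$ from $(t,\pi_{u'}(j))$ that witnesses $t\in T_{b'}(p',q)$.
Then $u\,t\#\,u'w$ is a climb from $(t^-,\pi_u^{-1}(j))$ that witnesses $t^-\in T_b(p,q)$.
Hence $t^-\notin E$.
It follows that
\[
D(t)=\{j\in[n]\mid t^-<_jt\text{ for some }t^-\in E\}
\]
is disjoint from $J_t$, and so has at most $2d$ elements.

The map $D$ is injective on $E$.
Indeed, two different elements can be named $t,t'$ so that $t<_jt'$ for some $j$.
Then $j\in D(t')$, while $j\notin D(t)$ because $t[j]=0$.

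Every set of size at most $2d$ is a union of two sets of size at most $d$.
Moreover, $\binom n{k-1}\le\frac13\binom nk$ for $1\le k\le d$.
Therefore
\[
|E|\le\Big(\sum_{k=0}^{d}\binom nk\Big)^2\le\Big(\frac32\binom nd\Big)^2\le\frac94m^2 .
\]
There are at most $3m^3$ tuples $(p,p',q,b,b')$.
By~\eqref{eq:small}, some number $t$ is exceptional for none of them.

Now consider an accepting sequence of $t$-steps through hubs $p=p_0,p_1,\dots,p_k=q$.
Put $b_h=1$ if one of the steps after $p_h$ is accepting, and $b_h=0$ otherwise, so that $b_0=1$ and $b_k=0$.
We have $t\in T_{b_k}(p_k,q)$.
As $t$ is never exceptional, $t\in T_{b_{h+1}}(p_{h+1},q)$ implies $t\in T_{b_h}(p_h,q)$.
Hence $t\in T_1(p,q)$.
\end{proof}

\subsection{General Nondeterminism More Succinct Than GfM}\label{sec:main}

A \emph{decoy} is a random block produced in two stages.
First, a uniformly random word $z\in\{0,1\}^n\setminus\{1^n\}$ is emitted.
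Only then is an index $l$ with $z[l]=0$ drawn uniformly, and $0^{l-1}\$$ is emitted.
The $n$th letter before the $\$$ is $z[l]=0$, so a decoy is never a flag.
We use decoys as in the standard one-way communication bound for the index function.

For a number $t$, let $\M_t$ be the strongly connected Markov chain that repeats the following round forever:
\[
\text{emit }t\#;\qquad\text{emit $n$ independent decoys};\qquad\text{emit }s.
\]
It is in a state $c_0$ at the start of each round, in a state $c_h$ before the $h$th decoy, and in a state $c_{n+1}$ before $s$.
All its words are well-formed and have no flags, so they all belong to $\Lf$.

\begin{theorem}\label{thm:main}
Let $\G$ be an NBA with $m$ states such that $\lang(\G)\subseteq\Lf$ and $\PSyn_\G^{\M_t}>0$ for every number $t$.
Then $7m^5\ge2^n$.
In particular, every GfM automaton for $\Lf$ has more than $2^{n/5-1}$ states.
\end{theorem}

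\begin{proof}
Assume that $7m^5<2^n$.
Take $t$ from Lemma~\ref{lem:relabel}, and take $C$ from Lemma~\ref{lem:ec} for $\M_t$ and $\G$.
From a pair in $C$, every path of the chain can be followed within $C$.
In particular, $C$ contains a pair $(c_0,p_0)$.

\emph{A round in which each decoy could be a flag.}
Follow $t\#$ within $C$ to a pair $(c_1,p_1)$.
Suppose that we have reached $(c_h,p_h)$ with $h\le n$.
Follow each of the $2^n-1>m$ possible first stages of the decoy within $C$.
Two different ones, $z$ and $z'$, end in the same state of $\G$.
Name them so that $z[l]=0$ and $z'[l]=1$ for some $l$.
After $z$, follow $0^{l-1}\$$ within $C$ to a pair $(c_{h+1},p_{h+1})$.
Then both the decoy $z0^{l-1}\$$ and the flag $z'0^{l-1}\$$ label paths of $\G$ from $p_h$ to $p_{h+1}$.

\emph{An accepting loop.}
After these $n$ decoys, finish the round within $C$.
Still within $C$, move on to a pair with a final state, then follow at least one further complete round, and return to $(c_0,p_0)$.
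This gives a loop of $\G$ that consists of $k\ge2$ rounds.
By Lemma~\ref{lem:hub}, we can choose a hub $q_h$ in the copy of $s$ in round $h$, for each $h\in[k]$.

The part of the loop from $q_1$ to $q_k$ is an accepting sequence of $t$-steps.
The remaining part, from $q_k$ to $q_1$, has a label $s''\,t\#\,\gamma\,s'$.
Here $s''$ is a suffix of $s$, $s'$ is a prefix of $s$, and $\gamma$ consists of the $n$ decoys chosen above.

\emph{Changing the labels.}
The sets $O_{q_k}$ and $O_{q_1}$ both have more than $n/2$ elements.
So there are $i'\in O_{q_k}$, $j\in[n]$ and $i\in O_{q_1}$ with $\pi_{s''}(i')=j$ and $\pi_{s'}(j)=i$.
The word $\gamma$ rotates the pebbles through one full turn.
Exactly one of its decoys moves the pebble that started on $j$ from $n$ to $1$.
Replace this decoy by the corresponding flag.

We obtain a word $y$ with $q_k\xrightarrow{y}q_1$ that takes the pebble on $i'$ to $i$.
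It contains exactly one flag, which comes after $t\#$ and selects this pebble.
By Lemma~\ref{lem:relabel}, some climb $w$ from $(t,i)$ to $i'$ labels an accepting path from $q_1$ to $q_k$.
Thus $\G$ accepts $v(yw)^\omega$, where $v$ leads from the initial state to $q_k$.

This word is well-formed.
Consider the pebble that is on $i'$ after $v$; it is back on $i'$ after each copy of $yw$.
Disregarding finitely many rounds, there are two cases.
A round whose number lies in a copy of $y$ has exactly one flag, and this flag selects the pebble.
A round whose number lies in a copy of $w$ has no flag, and the pebble does not err in it.
So the pebble fails only finitely many rounds.
Hence $v(yw)^\omega\notin\Lf$, a contradiction.
\end{proof}

Together with Lemmas~\ref{lem:tail} and~\ref{lem:nba} and the $O(3^n)$ translation of~\cite{HPSSTW}, this gives:

\begin{corollary}
NBAs are exponentially more succinct than GfM automata for DBA tail languages over five letters.
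The worst-case cost of making an $n$-state NBA for such a language GfM is $2^{\Theta(n)}$.
\end{corollary}

\section{GfM vs Semantic Determinism}\label{sec:sd}

We now replace flags by a signal that is easy to see.
A GfM automaton can safely bet that this signal has stopped, but an SD automaton must always be prepared for it to return.

Add a letter $!$ to $\Sigma$, which ends blocks but moves no pebble.
Rounds and errors are defined as before, and Lemma~\ref{lem:detector} still holds.
An occurrence of $!$ in a word~\eqref{eq:rounds} is a \emph{hit} if there is an $i\ge1$ such that
\begin{itemize}
\item both $t_{i-1}$ and $t_i$ lie before this $!$ and after all earlier ones, and
\item the pebble that is on position $1$ when this $!$ is read errs in round $i$.
\end{itemize}
The language $\Lh$ consists of the broken words and of the well-formed words that have finitely many $!$ or infinitely many hits.

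\begin{lemma}\label{lem:hit}
$\Lh$ is a DBA tail language.
It is recognised by a GfM automaton $\B_n$ with $O(n)$ states and transitions.
\end{lemma}

\begin{proof}
Changing a finite prefix affects only finitely many blocks and hits, so $\Lh$ is a tail language.

A DBA can maintain the set of pebbles that have erred on two consecutive numbers since the last $!$.
Let it visit a final state at each malformed block, at each hit, and at each $\#$ after which this set is full.
It accepts all broken words and rejects all words with finitely many $\#$.
Consider a well-formed word.
If it has finitely many $!$, the set is eventually always full, and the DBA accepts.
If it has infinitely many $!$, then a full set makes the next $!$ a hit.
So the DBA accepts exactly if there are infinitely many hits.

An NFA verifies a hit by running $\E$, following the pebble on the exit position, and checking that it is on $1$ at the next $!$.
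It blocks if it meets a $!$ while running $\E$.
Let $R$ consist of the words that this NFA accepts and of the malformed blocks preceded by a letter that is not a bit.
Every word in $R$ contains $\#$.
Let $X$ be the set of words with finitely many $!$ and infinitely many $\#$.
Then $\Lh=\infty R\cup X$.

To obtain $\B_n$, take the restart automaton for $R$.
Add a deterministic component with two states that blocks on $!$ and visits its final state after each $\#$.
Allow the initial state to enter this component on every letter.
Then $\lang(\B_n)=\infty R\cup X$.

To see that $\B_n$ is GfM, take a Markov chain and stay in the initial state until the chain reaches a bottom strongly connected component.
If this component emits $\#$ but never $!$, move to the deterministic part of $\B_n$, which then accepts almost surely.
Otherwise, the emitted word is almost surely outside $X$.
In this case, follow an optimal strategy for the restart automaton, which is SD and hence GfM.
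Waiting has cost nothing, because $\infty R$ is a tail language.
\end{proof}

\begin{theorem}\label{thm:sd}
Every SD automaton for $\Lh$ has more than $2^{n/5-1}$ states.
\end{theorem}

\begin{proof}
Let $\G$ be such an automaton with $m$ states, and assume that $7m^5<2^n$.
Take $t$ from Lemma~\ref{lem:relabel}.
As $\Lh$ is a nonempty tail language, every reachable state recognises $\Lh$ and has a successor on every letter.

Let $p$ be a reachable state.
It has an accepting run on $(t\#s)^\omega\in\Lh$.
By Lemma~\ref{lem:hub}, we can choose hubs $q_1,q_2,\ldots$ on this run, one in each copy of $s$.
The first is reached after $t\#s'$ for a prefix $s'$ of $s$.
For large $k$, the part from $q_1$ to $q_k$ is an accepting sequence of $t$-steps.
By Lemma~\ref{lem:relabel}, there is an accepting path from $q_1$ to $q_k$ labelled by a climb $w$ from some $(t,i)$ to some $i'$.
Choose $a$ such that $\$^a$ takes the pebble on $i'$ to $1$.
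Then
\[
y_p=t\#\,s'\,w\,\$^a\,!
\]
labels an accepting path from $p$ to some reachable state.
The pebble that ends on position $1$ does not err on any two consecutive numbers in $y_p$.

Starting from the initial state, concatenate infinitely many such paths.
The result is an accepting run on a well-formed word with infinitely many $!$ and no hit.
This word is not in $\Lh$, a contradiction.
Hence $7m^5\ge2^n$.
\end{proof}

\begin{corollary}
GfM automata are exponentially more succinct than SD automata for DBA tail languages over six letters.
\end{corollary}

\section{GfM vs Unambiguity}\label{sec:uba}

In this section, $\A$ is an NBA with $n$ states whose language $L\ne\emptyset$ has $r$ nonempty residuals.
We may assume that every state lies on some accepting run.
If $\A$ is unambiguous, there is then at most one path with a given label between two given states.

We start with the residual bound, which underlies the gap in~\cite{ST}.

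\begin{lemma}\label{lem:residuals}
Every GfM automaton for $L$ has at least $r$ states.
\end{lemma}

\begin{proof}
We show that each nonempty residual $x^{-1}L$ is the language of a state.
Every state reachable on $x$ recognises a subset of $x^{-1}L$.
Suppose that each of them misses a word of $x^{-1}L$.
By $\omega$-regularity, these words can be chosen ultimately periodic.
The chain that emits $x$ and then draws one of them uniformly has $\PSem=1>\PSyn$, a contradiction.
\end{proof}

For the upper bounds, we measure how many accepting loops must be seen in a row before they guarantee acceptance.

\begin{definition}\label{def:threshold}
An integer $N\ge1$ is a \emph{threshold} for $L$ if the following holds for all words $x,a,b$ and all nonempty words $v_1,\dots,v_N$.
Write $V=\{v_1,\dots,v_N\}$ and $e=av_1\cdots v_Nb$.
If
\begin{equation}\label{eq:premise}
xe\sim x,\qquad xav\sim xa\ \text{ for all }v\in V,\qquad xaV^\omega\subseteq L,
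\end{equation}
then $xe^\omega\in L$.
\end{definition}

\begin{lemma}\label{lem:construction}
If $N$ is a threshold for $L$, then $L$ has an SD automaton with $O(r^2n^2N)$ states.
\end{lemma}

\begin{proof}
Let $M=rnN+1$.
The automaton has an \emph{idle} state $\rho$ for each nonempty residual $\rho$, and starts in $L$.
It also has the states $(\rho,q,c)$ with $\lang(\A_q)\subseteq\rho$ and $0\le c\le M$.
Those with $c=M$ are final.
On a letter $\sigma$ with $\rho'=\sigma^{-1}\rho\ne\emptyset$,
\begin{itemize}
\item every state with residual $\rho$ can move to the idle state $\rho'$;
\item the idle state $\rho$ can move to every state $(\rho',q,0)$;
\item $(\rho,q,c)$ with $c<M$ can move to $(\rho',q',c')$ for $q'\in\delta(q,\sigma)$, where $c'=c+1$ if $q'\in F$ and $c'=c$ otherwise.
\end{itemize}
We show that every state with residual $\rho=x^{-1}L$ recognises $\rho$.
This implies that the automaton is SD.

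Given $\alpha\in\rho$, fix an accepting run of $\A$ on $x\alpha$.
Our automaton accepts $\alpha$ by repeatedly becoming idle, joining this run, and following it until the counter reaches $M$.

Conversely, every accepting run is idle infinitely often.
So if a state with residual $x^{-1}L$ accepts $\alpha$, then the initial state accepts $x\alpha$, by staying idle until it can join that run.
It remains to show that the initial state accepts only words in $L$.

If not, it accepts an ultimately periodic word outside $L$.
An accepting run visits some idle state infinitely often at the same offset in the period.
We can therefore write this word as $xe^\omega$, where $e$ labels an accepting loop at the idle state $x^{-1}L$.
On this loop, the counter rises from $0$ to $M$ along a path of $\A$.
At least $N+1$ of these increments lead to the same residual $\rho$ and the same state $f\in F$.
They cut $e$ into $av_1\cdots v_Nb$, where each $v_h$ labels a loop at $f$ and preserves $\rho=(xa)^{-1}L$.
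Since $\lang(\A_f)\subseteq\rho$, condition~\eqref{eq:premise} holds.
Hence $xe^\omega\in L$, a contradiction.
\end{proof}

DBA-recognisability enters only through the following pumping property.

\begin{lemma}\label{lem:pump}
Let $L$ be recognised by a complete DBA with $K$ states, and assume~\eqref{eq:premise}.
Then $xy\sim x$ for all $y\in aV^*b$.
Moreover, $xy_1y_2\cdots\in L$ whenever all $y_h$ are in $aV^*b$ and infinitely many of them are in $aV^KV^*b$.
\end{lemma}

\begin{proof}
For $v\in V^*$ we have $xavb\sim xab\sim xe\sim x$.
Consequently, each prefix $x'=xy_1\cdots y_{h-1}a$ satisfies $x'\sim xa$, and so $x'V^\omega\subseteq L$.
When the DBA reads $K$ words from $V$ after $x'$, it is in the same state at two of their $K+1$ boundaries.
The loop between these is accepting, because $x'V^\omega\subseteq L$.
The DBA thus visits a final state in infinitely many $y_h$.
\end{proof}

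The size $K$ of the DBA may be huge.
For unambiguous automata we obtain a threshold that does not depend on it.
The halving step in the proof is modelled on Yannakakis' protocol for the clique versus independent set problem~\cite{Y}.

\begin{lemma}\label{lem:uba}
If $\A$ is unambiguous and $L$ is DBA-recognisable, then $N=n^k$ with $k=\lfloor\log(n+1)\rfloor$ is a threshold for $L$.
\end{lemma}

\begin{proof}
Assume~\eqref{eq:premise} and, for contradiction, that $xe^\omega\notin L$.
By lengthening $b$, we can replace $e$ by any of its positive powers.
We may therefore assume that $e$ is idempotent: $p\xrightarrow{e}q$ if, and only if, $p\xrightarrow{ee}q$.
With $K$ as in Lemma~\ref{lem:pump}, let $S$ be the set of the words
\[
y_{ij}=e\cdot av_1\cdots v_i\,(v_{i+1}\cdots v_j)^K\,v_{j+1}\cdots v_Nb\cdot e\qquad(0\le i<j\le N).
\]
By that lemma, $xS^\omega\subseteq L$, and $x'\sim x$ for all $x'\in xS^*$.

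Let $\Gamma$ be the set of states that are reachable on a word in $xS^*$ and have a loop labelled $e$.
None of these loops is accepting, because $xe^\omega\notin L$.
We make three observations.

\smallskip
\emph{(i) For any set of at most $k$ states in $\Gamma$, some word in $S$ labels a non-accepting loop at each of them.}
Run their $e$-loops in parallel, and record the tuple of states after $av_1\cdots v_h$ for $h=0,\dots,N$.
As $N+1>n^k$, the tuples for some $i<j$ coincide.
Then $y_{ij}$ is as required.

\smallskip
\emph{(ii) For all $x'\in xS^*$ and $y\in S$, some state in $\Gamma$ is reachable on a word in $x'y^*$ and has an accepting loop with a label in $y^+$.}
On the accepting run for $x'y^\omega$, some state $p$ occurs at infinitely many boundaries between two copies of $y$.
It remains to show that $p$ has an $e$-loop.
Such a boundary lies in the middle of a factor $ee$, so $p'\xrightarrow{e}p\xrightarrow{e}p''$ for some $p',p''$.
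By idempotency, there is a path from $p'$ to $p''$ labelled $e^{n+2}$.
Two of its $n+1$ inner boundaries carry the same state $\hat p$.
Idempotency now gives $p'\xrightarrow{e}\hat p\xrightarrow{e}\hat p\xrightarrow{e}p''$.
The path from $p'$ to $p''$ labelled $ee$ is unique, so $p=\hat p$.

\smallskip
Write $p\rhd q$ if $p$ and $q$ are reachable on a common word, and some nonempty word labels both a non-accepting loop at $p$ and an accepting loop at $q$.

\emph{(iii) We never have both $p\rhd q$ and $q\rhd p$.}
For $p=q$, this would give two different loops with the same label.
For $p\ne q$, let $z$ and $z'$ be the two loop labels, and let $x'$ lead to both states.
Then $x'(zz')^\omega$ has two accepting runs.

\smallskip
We now define words $x_h\in xS^*$ and nonempty sets $S_h\subseteq S$ for $h=0,\dots,k$, starting with $x_0=x$ and $S_0=S$.
Let $U_h$ be the set of states in $\Gamma$ that are reachable on a word in $x_hS_h^*$ and have an accepting loop with a label in $S_h^+$.
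By (ii), $U_h\ne\emptyset$.

Let $h<k$.
By (iii) and averaging, there is a $p_h\in U_h$ such that $p_h\rhd q$ holds for at most $(|U_h|-1)/2$ states $q\in U_h$.
Choose $x_{h+1}\in x_hS_h^*$ leading to $p_h$.
Let $S_{h+1}$ consist of the words in $S$ that label a non-accepting loop at each of $p_0,\dots,p_h$.
This is a subset of $S_h$, and it is nonempty by (i).

We have $U_{h+1}\subseteq U_h$.
Moreover, $p_h$ is reachable on every word in $x_{h+1}S_{h+1}^*$, and every word in $S_{h+1}^+$ labels a non-accepting loop at $p_h$.
So $p_h\rhd q$ for all $q\in U_{h+1}$, and therefore $|U_{h+1}|+1\le(|U_h|+1)/2$.
This gives $2\le|U_k|+1\le(n+1)/2^k<2$, a contradiction.
\end{proof}

In a separating automaton, acceptance of a periodic word can be read off by counting loops, an idea from~\cite{BL,AAF}.
We combine it with the usual dimension argument for weighted automata.

\begin{lemma}\label{lem:sep}
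If $\A$ is separating and $L$ is DBA-recognisable, then $N=2n^2+1$ is a threshold for $L$.
\end{lemma}

\begin{proof}
Assume~\eqref{eq:premise}, and let $W$ be the set of states reachable on $x$.
For a nonempty word $y$, the total number of accepting loops labelled $y$ at states in $W$ is $1$ if $xy^\omega\in L$, and $0$ otherwise.
Indeed, different such loops give different accepting runs on $xy^\omega$.
Conversely, after each prefix $xy^h$, an accepting run is in the unique state that accepts $y^\omega$, so it provides such a loop.

Let $P(y)$ be the $n\times n$ matrix that counts the paths labelled $y$.
Let $P'(y)$ count those on which no transition enters $F$.
The block diagonal matrices $\mu(y)=\mathrm{diag}(1,P(y),P'(y))$ satisfy $\mu(yy')=\mu(y)\mu(y')$, and they lie in a vector space of dimension $N$ over $\mathbb Q$.
The quantity
\[
\lambda(v)=1-\sum_{q\in W}\big(P(avb)-P'(avb)\big)_{q,q}
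\]
is a linear function of $\mu(v)$.
For nonempty $v$, it is $0$ exactly if $x(avb)^\omega\in L$.

Let $Z_h$ be the span of $\{\mu(v)\mid v\in V^hV^*\}$.
Then $Z_0\supseteq Z_1\supseteq\cdots$ and $Z_{h+1}=\sum_{v\in V}Z_h\,\mu(v)$.
Once two consecutive spaces are equal, the sequence is constant.
Hence $Z_N=Z_{N+K}$, with $K$ as in Lemma~\ref{lem:pump}.
By that lemma, our linear function vanishes on $Z_{N+K}$.
It therefore vanishes on $\mu(v_1\cdots v_N)\in Z_N$, which means that $xe^\omega\in L$.
\end{proof}

Lemmas~\ref{lem:residuals}, \ref{lem:construction}, \ref{lem:uba} and~\ref{lem:sep} now give:

\begin{theorem}\label{thm:upper}
Let $L\ne\emptyset$ be a DBA-recognisable language with $r$ nonempty residuals that is recognised by an unambiguous NBA with $n$ states.
Every GfM automaton for $L$ has at least $r$ states, and $L$ has an SD, and hence GfM, automaton with $O(r^2n^{2+\log(n+1)})$ states.
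If the NBA is separating, $O(r^2n^4)$ states suffice.
\end{theorem}

\begin{corollary}
For DBA tail languages, unambiguous automata are at most quasi-polynomially more succinct than GfM automata, and separating automata are at most polynomially more succinct.
\end{corollary}

\begin{remark}
Theorem~\ref{thm:main} shows that unambiguity cannot be dropped from Theorem~\ref{thm:upper}.
Neither can DBA-recognisability.
Consider the tail language of words over $\{0,1,\$\}$ with infinitely many blocks and finitely many flags.
An unambiguous NBA with $O(n)$ states guesses the last flag, or that there is none, and verifies that no later block is a flag.
Suppose that a GfM automaton for this language has fewer than $2^n-1$ states, and consider the chain that emits decoys forever.
The first step in the proof of Theorem~\ref{thm:main} lets us replace a decoy on a reachable accepting loop by a flag, which is a contradiction.
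\end{remark}

\section{Conclusion}

Making an NBA good for MDPs can cost exponentially many states even if its language has a single residual and is recognised by a DBA.
For the same class of languages, GfM automata can be exponentially smaller than all SD automata, including those obtained by restarting an NFA.
For unambiguous automata with DBA-recognisable languages, in contrast, an exponential cost requires exponentially many residuals.

We have not optimised the constant in the exponent of the lower bounds.
We also leave open whether the quasi-polynomial bound for unambiguous automata can be made polynomial, as it is for separating automata.

\end{document}
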